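# The Price of Denoising: A Sharp Accuracy–Hallucination Tradeoff for U-Shaped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

U-shaped networks are a standard tool for image reconstruction, and they are known to hallucinate. Existing impossibility theorems attribute hallucinations to information lost in the measurements. This paper shows that the architecture alone forces them, already in denoising. We consider finite-precision networks on $n\times n$ images whose number of channels doubles at each downsampling. Weights, local operations and skip connections are arbitrary, while depth, kernel size and base width in bits are $n^{o(1)}$. We prove that such a network cannot raise the signal-to-noise ratio of a typical extended feature: asymptotically, the fraction of feature energy it transmits is at most the fraction of noise energy it leaves. This holds at every scene, up to amplitudes of about $n^{1/3}$ noise standard deviations for sinusoidal textures, $N^{1/4}$ for shearlets of length $N$, and $n^{1/4}$ for straight lines. A network that removes any fixed fraction of the noise therefore makes coefficient errors of these sizes, whereas thresholding makes errors of order $\sqrt{\log n}$. All three exponents are sharp. We determine them for every rate of channel growth between doubling and quadrupling, where the polynomial loss disappears.

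## 1 Introduction

The U-Net [1] and its variants underlie most learned methods for image reconstruction. Their predictions can contain structures that are absent from the scene and omit structures that are present. Such hallucinations have been documented in medical imaging [2, 3] and astronomy [4], including in denoising [5].

Li, Rosellon-Inclan, Kutyniok and Starck [4] treat a hallucination as an error in an image feature that is too large to be a noise fluctuation. Their Conformal Hallucination Estimation Metric (CHEM) measures such errors in wavelet and shearlet coefficients. They ask why U-shaped networks are prone to them. They also observe a tradeoff between accuracy and hallucination, and leave its cause open.

We identify a cause that lies in the architecture and determine its exact order. Recognizing a faint extended feature requires combining weak evidence from distant regions. A U-shaped network must decide what to transmit between those regions before it knows which feature is present. It can pass the noisy image through its skip connections, or it can suppress noise and feature together, but it cannot separate the two.

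### 1.1 Related Work

Bhadra et al. [2] locate hallucinations using the null space of the forward operator. Gottschling et al. [3] prove an accuracy–hallucination barrier for details near this null space, and Iagaru et al. [6] extend it to necessary and sufficient conditions. Another line of work relates perceptual quality to distortion and uncertainty [7, 8]. These results hold for arbitrary reconstruction methods. They do not force an error in a feature that the measurements determine accurately.

The analysis in [4] bounds the worst-case approximation error of U-shaped networks in terms of depth and parameter count, by comparison with fully connected networks. It does not yield a tradeoff. Our bounds place no limit on the number of parameters.

For unrestricted estimators, the constrained risk inequality of Brown and Low [9] shows that a fixed gain in accuracy at one point causes errors a bounded number of noise standard deviations away. Thresholding [10] and scanning over lines [11] show that even a very large gain costs only a logarithmic factor. Faint edges have been studied under a budget on the number of pixels read [12], and empirically with U-Nets [13].

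Counting the information that crosses a cut goes back to circuit layout [14]. Related counts appear for convolutional networks [15] and graph networks [16]. Our bounds on the messages between image blocks (Lemmas 6.2 and 6.3) are variants of arguments from distributed inference, due to Shamir [17], Braverman et al. [18], and Barnes, Han and Özgür [19]. Those arguments limit what can be inferred from the messages alone. A network with skip connections also sees the noisy pixel at every output location, so its output can depend strongly on a feature that its messages do not reveal. Controlling this dependence, and iterating the control across scales, are the main new steps here.

### 1.2 Contributions

- **A law for signal and noise:** At every scene, a U-shaped network transmits essentially no more of a typical extended feature than it leaves of the noise, up to a polynomially large amplitude (Theorems 3.2 and 3.3). The law includes cascades of networks and randomized networks.

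- **The exact tradeoff:** We construct matching networks and determine the exponent of the smallest hallucination amplitude compatible with denoising (Theorem 3.4 and Corollary 3.5). If the number of channels grows by a factor $2^\gamma$ per level, this amplitude is $N^{\beta+o(1)}$, with $N$ and $\beta$ as in Table 1.

- **Consequences for imaging:** We deduce saturation of the coefficient-wise CHEM score, a polynomial gap in mean squared error between U-shaped networks and thresholding, and a version for deconvolution (Section 4).

| Features | Extent $N$ | Exponent $\beta$ | Doubling ($\gamma=1$) |
|---|---|---|---|
| Sinusoidal textures | $n$ | $\frac{2-\gamma}{4-\gamma}$ | $1/3$ |
| Shearlets | their length | $\frac{2-\gamma}{6-2\gamma}$ | $1/4$ |
| Straight lines | $n$ | $\frac{2-\gamma}{4}$ | $1/4$ |

*Table 1. Sharp hallucination exponents for $1\le\gamma\le2$.*

### 1.3 Impact and Future Directions

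The errors described here cannot be removed by more data, a different loss or longer training. They can be removed by changing the architecture. The exponents vanish when the channels quadruple at each level, as they do under invertible downsampling that keeps all subbands.

The results also suggest a test for a trained model. Add a random dictionary element to a test image, and compare the fraction of its energy that survives with the fraction of noise energy that survives. The amplitude at which the first fraction overtakes the second is the quantity studied below.

## 2 Methodology

### 2.1 Notations

Images are elements of $\mathbb R^{n\times n}$ with the Euclidean inner product, where $n\ge 4$ is a power of two. A *cell of level $\ell$* is a dyadic square of side $2^\ell$ pixels. We write $z_Q$ for the image equal to $z$ on $Q$ and zero elsewhere, and $x\wedge y=\min\{x,y\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

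We observe
$$X=Y+\sigma Z,$$
where $Y$ is the scene and $Z$ has independent standard Gaussian entries. Probability and expectation under the scene $Y$ are denoted by $\mathbb P_Y$ and $\mathbb E_Y$.

### 2.2 U-shaped networks

**Definition 2.1 (U-shaped networks).** Let $\gamma\in[1,2]$ and let $D,r,b$ be positive integers. A network has $D$ hidden layers followed by an output layer. Each layer has a level and one unit for each cell of that level. The output layer has level $0$, and its units hold real numbers. A hidden unit of level $\ell$ holds at most $b\,2^{\gamma\ell}$ bits.

The value of a unit of level $\ell$ is an arbitrary measurable function of:

1. the units in earlier layers of level $\ell'\ge\ell-1$ whose cells lie within sup-distance $r\,2^{\max(\ell,\ell')}$ of its own cell;
2. its own input pixel, if $\ell=0$;
3. a shared random seed independent of $X$.

We denote by $\mathcal U(\gamma,\mathcal C)$ the set of resulting maps $\Phi$ with $Drb\le\mathcal C$.

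Here $b$ is the base number of channels times the precision. The original U-Net has $\gamma=1$. The definition covers convolutions, pooling, upsampling, window attention, positional encodings and skip connections. The levels may go up and down repeatedly, so it also covers unrolled and iterative schemes built from these operations, with $D$ the total depth. Some restriction on precision is necessary, since one real number can encode a whole image.

### 2.3 Quantification of accuracy and hallucination

A *dictionary* is a family of unit vectors $w$, called features, with a probability measure $\nu$ on it. Fix a scene $Y$ and a network with $\mathbb E_Y\|\Phi(X)\|^2<\infty$, and set
$$S_w=\langle\Phi(X)-Y,w\rangle/\sigma .$$
A perfect reconstruction has $S_w=0$ under the scene $Y$, and $S_w=\lambda$ under the scene $Y+\lambda\sigma w$.

**Definition 2.2.** The *residual noise* and the *transmitted fraction* are
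$$v(w)=\mathbb E_Y S_w^2,\qquad G(w,\lambda)=\mathbb E_{Y+\lambda\sigma w}\big[1\wedge S_w^2/\lambda^2\big].$$
The *relative error* and the *hallucination amplitude* of $\Phi$ at $Y$ are
$$\rho(\Phi,Y)=\big(\mathbb E_\nu v(w)\big)^{1/2},\qquad \mathrm H(\Phi,Y)=\sup_{w,\lambda}\mathbb E_{Y+\lambda\sigma w}|S_w-\lambda| .$$

For an orthonormal basis with the uniform measure, $\rho^2$ is the mean squared error per pixel divided by $\sigma^2$. The identity map has $\rho=1$ and $\mathrm H\le1$. We ask how large $\mathrm H$ must be once $\rho<1$.

### 2.4 Dictionaries

Each of the following families carries its uniform measure.

**Textures.** This is the real Fourier basis
$$w_k(p)=n^{-1}(\cos+\sin)(2\pi k\cdot p/n),\qquad k\in\mathbb Z_n^2 .$$

**Shearlets.** Let $N\le n$ be a power of two, and let $\psi(t)=\frac{\sqrt8}{n}\sum_{n/4\le k<n/2}\cos(2\pi kt/n)$ be the periodic Shannon wavelet of the finest scale. The features are its sheared copies of length $N$,
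$$w_{i,j,y_0}(x,y)=N^{-1/2}\,\mathbf 1_{\{iN\le x<(i+1)N\}}\,\psi(y-y_0-jx/N),$$
for integers $0\le i<n/N$, $0\le j<N$ and $0\le y_0<n$. Parabolic scaling corresponds to $N\asymp\sqrt n$. In asymptotic statements we assume $\log N\asymp\log n$.

**Lines.** Choose a line $L$ with uniform direction and with signed distance from the image center uniform in $[-n/4,n/4]$. Let $h_L(p)$ be the length of $L$ inside the half-open pixel $p$, and put $w_L=h_L/\|h_L\|$.

## 3 Understanding the Cause of the Tradeoff

Our first result requires that no image correlates with many features, and that each feature is spread over a large region.

**Assumption 3.1.** There are $M\ge1$, $N\le n$ and $\kappa\in\{1,2\}$ such that
$$\mathbb E_\nu\langle z,w\rangle^2\le M\|z\|^2/n^2\qquad\text{and}\qquad\|w_Q\|^2\le M(s/N)^\kappa$$
for all images $z$, all features $w$ and all cells $Q$ of side $s\le N$.

Textures satisfy this with $(M,N,\kappa)=(2,n,2)$, and shearlets with $(10,N,1)$. See Section 6.4.

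**Theorem 3.2 (No gain in signal-to-noise ratio).** *Suppose that Assumption 3.1 holds and that*
$$\lambda_*:=\big(N^{2-\gamma}/\mathcal C\big)^{\frac{\kappa}{2(\kappa+2-\gamma)}}\ge3 .$$
*Then for every $\Phi\in\mathcal U(\gamma,\mathcal C)$, every scene $Y$ and every $|\lambda|\ge1$,*
$$\mathbb E_\nu\big(G(w,\lambda)-v(w)\big)_+\le C\left(\frac1{|\lambda|}+\frac{|\lambda|\sqrt{M\log\lambda_*}}{\lambda_*}\right).$$

The proof is given in Section 6.4. Linear shrinkage, $\Phi(X)=Y+t(X-Y)$ with $0\le t\le1$, has $v=t^2$ and $G\to t^2$ as $|\lambda|\to\infty$. Thus no U-shaped network does better than linear shrinkage until the amplitude approaches $\lambda_*$.

To see where $\lambda_*$ comes from, cut the image into blocks of side $s$. A block holds feature energy at most about $\lambda^2(s/N)^\kappa$, and cannot recognize the feature if this is small. The blocks exchange about $\mathcal Cs^{\gamma-2}$ bits per pixel, which carry information about $\lambda^2\mathcal Cs^{\gamma-2}$ on a typical feature. Some $s$ makes both quantities small precisely when $|\lambda|\ll\lambda_*$.

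Lines violate Assumption 3.1, because nearby lines share their low frequencies and a network can exploit this by downsampling. They require an argument across scales.

**Theorem 3.3 (Straight lines).** *Fix $\gamma\in[1,2)$ and $\varepsilon>0$. Let $\lambda$ and $\mathcal C$ depend on $n$, with $|\lambda|\to\infty$ and*
$$|\lambda|\le n^{-\varepsilon}\big(n^{2-\gamma}/\mathcal C\big)^{1/4}.$$
*Then the dictionary of lines satisfies $\mathbb E_\nu(G(w,\lambda)-v(w))_+\to0$, uniformly over $\Phi\in\mathcal U(\gamma,\mathcal C)$ and $Y$.*

The proof is given in Section 6.5. It also shows that a decision read at one output pixel cannot detect such a line. With channel doubling and $\mathcal C=n^{o(1)}$, detection needs pixel contrast $\sigma n^{-1/4-o(1)}$. A scan over all lines needs only $C\sigma\sqrt{\log n/n}$ [11].

The next result shows that none of the exponents can be increased.

**Theorem 3.4 (Matching networks).** *Let $\gamma\in[1,2]$, and take any of the three dictionaries, with $N,\beta$ as in Table 1. For all large $n$ and every $Y$, there is $\Phi\in\mathcal U(\gamma,C\log^4n)$ with*
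$$\mathbb E_Y\|\Phi(X)-Y\|^2\le\sigma^2/n\qquad\text{and}\qquad \mathrm H(\Phi,Y)\le CN^\beta\log n .$$

The proof is given in Section 6.6. Together, the three theorems determine the tradeoff.

**Corollary 3.5 (Accuracy–hallucination tradeoff).** *Fix $\gamma\in[1,2)$, $\rho_0\in(0,1)$ and one of the three dictionaries, and let $\mathcal C=n^{o(1)}$. The following hold uniformly in $Y$.*

*(a) Fix $\varepsilon\in(0,\beta)$ and $t\in(\rho_0,1)$, and let $|\lambda|=N^{\beta-\varepsilon}$. Every $\Phi\in\mathcal U(\gamma,\mathcal C)$ with $\rho(\Phi,Y)\le\rho_0$ satisfies*
$$\mathbb E_\nu\,\mathbb P_{Y+\lambda\sigma w}\big(|S_w|<t|\lambda|\big)\ge1-\rho_0^2/t^2-o(1).$$

*(b) If also $\mathcal C\ge\log^5n$, then*
$$\inf\big\{\mathrm H(\Phi,Y):\ \Phi\in\mathcal U(\gamma,\mathcal C),\ \rho(\Phi,Y)\le\rho_0\big\}=N^{\beta+o(1)} .$$

The proof is given in Section 6.7. The tradeoff is therefore a jump. Removing no noise permits $\mathrm H\le1$, while removing one percent of it already forces the full exponent $\beta$.

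## 4 Consequences for Imaging Tasks

### 4.1 Hallucinations measured by CHEM

Let $Y'=Y+\lambda\sigma w$ be the true scene. The CHEM score of the coefficient $w$ is [4]
$$\min\big\{\big(|\langle\Phi(X)-Y',w\rangle|-\hat R\big)_+,\ \theta\big\},$$
where $\hat R$ is the conformal radius and $\theta$ is a cap. In Corollary 3.5(a), this score equals $\theta$ with probability at least $1-\rho_0^2/t^2-o(1)$, provided $\hat R+\theta\le(1-t)\sigma|\lambda|$. For comparison, a radius $\sigma\sqrt{v(w)/\alpha}$ already gives coverage $1-\alpha$ at $Y$.

On this event the predicted coefficient is pulled toward that of $Y$. If $Y'$ carries the structure and $Y$ does not, the network suppresses it. In the opposite case, the network draws a structure that is absent. The bounds are uniform in $Y$, so they can be averaged over any distribution of scenes.

### 4.2 Comparison with thresholding

Consider the scenes $\lambda\sigma w$ consisting of one texture of unknown frequency and amplitude. Soft thresholding has total squared error $O(\sigma^2\log n)$ on all of them. Its expected error in any coefficient of any image is $O(\sigma\sqrt{\log n})$ [10].

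A network in $\mathcal U(1,n^{o(1)})$ has total squared error at least $\sigma^2n^{2/3-o(1)}$ on one of these scenes. Indeed, either $\rho(\Phi,0)>1/2$, in which case its error at $0$ exceeds $\sigma^2n^2/4$, or Corollary 3.5(a) applies.

### 4.3 Image deconvolution

Suppose that the network receives $X=AY+\sigma Z$. Let $A$ be a convolution with a kernel of bounded support, and assume $\|Aw\|\ge c_0\|A\|$ for every feature. Then Theorem 3.2 remains true with $\sigma$ replaced by $\sigma/\|Aw\|$ in Section 2.3, and with a larger $M$.

To see this, note that the vectors $Aw/\|Aw\|$ inherit Assumption 3.1. The first condition follows by applying it to $A^{\top}z$. The second follows because $(Aw)_Q$ depends on $w$ in a bounded number of cells of the size of $Q$. The proof in Section 6.4 then applies with $d=\lambda Aw/\|Aw\|$, since it uses no relation between $d$ and the linear functional of the output.

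## 5 Conclusions and Discussion

We proved that U-shaped networks face a tradeoff between accuracy and hallucination in a problem where unrestricted methods pay only a logarithmic factor. The cause is the limited flow of information between image regions, and the rate of channel growth determines the exponent.

The results are scaling laws. At the image sizes and network widths used in [4], $\mathcal C$ exceeds $n$ and the bounds are vacuous, so we do not claim that they account for those particular experiments. Global attention at fine resolution and Fourier layers fall outside the model. The networks in Theorem 3.4 use position-dependent units and are built for the given $Y$. They establish sharpness and are not proposed as practical denoisers. Networks with shared weights, or with channel growth slower than doubling, obey our lower bounds. Whether they suffer larger exponents remains open.

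## 6 Theoretical Proofs

### 6.1 Notations

By rescaling we take $\sigma=1$. The scene $Y$ is fixed, and $\mathbb P^f,\mathbb E^f$ refer to $X=Y+f+Z$. We put $\varphi(x)=1\wedge x^2$. For dyadic $W$, the orthogonal projection $P_W$ replaces an image by its averages on cells of side $W$.

In the lower bounds we may assume $\lambda>0$, after replacing $w$ by $-w$. We may also fix the seed, because $G$ and $v$ are averages over the seed and $x\mapsto x_+$ is convex.

We use two standard results.

- **Gaussian concentration** [20, Theorem 5.5]. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ for all real $t$.
- **The large sieve** [21]. If the points $\theta_j$ are $\delta$-separated modulo $1$ and $x$ ranges over $N$ consecutive integers, then $\sum_j|\sum_xc_xe^{2\pi i\theta_jx}|^2\le(N+\delta^{-1})\sum_x|c_x|^2$.

### 6.2 Cutting a network into blocks

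Fix a dyadic $s\le n$ and call the cells of side $s$ *blocks*. A unit *belongs to* a block $Q$ if its cell is contained in $Q$. A unit is *coarse* if it belongs to no block.

The *incoming* units of $Q$ are those that do not belong to $Q$ but are read by a unit of $Q$. The *outgoing* units of $Q$ are those that belong to $Q$ and are read by a unit that does not. Let $I_Q$ list the values of both kinds, and let $\Pi_s=(I_Q)_Q$.

**Lemma 6.1.** *Let $\Phi\in\mathcal U(\gamma,\mathcal C)$.*

*(i) Every unit of $Q$ is a function of $(X_Q,I_Q)$. So is $I_{Q'}$ for every cell $Q'\subset Q$.*

*(ii) For each attained value $\pi$, the set $\{\Pi_s=\pi\}$ is a product $\prod_QA_Q$, where $A_Q$ depends only on $\pi_Q$.*

*(iii) $\Pi_s$ takes at most $2^{B(s)}$ values, where $B(s)=8\,\mathcal C\,n^2s^{\gamma-2}$.*

*Proof.* (i) Evaluate the units of $Q$ layer by layer, taking incoming values from $I_Q$. Every unit listed in $I_{Q'}$ belongs to $Q$ or is incoming for $Q$.

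(ii) Let $A_Q$ be the set of inputs on $Q$ for which this evaluation, with the incoming values in $\pi_Q$, produces the outgoing values in $\pi_Q$. Clearly $\{\Pi_s=\pi\}\subset\prod A_Q$.

Conversely, let $x\in\prod A_Q$ and choose $x^*$ with $\Pi_s(x^*)=\pi$. By induction on the layers, on input $x$ every unit of a block takes the value given by that evaluation, and every outgoing or coarse unit takes the same value as on input $x^*$. The induction closes because incoming units, and the units read by coarse units, are themselves outgoing or coarse. Hence $\Pi_s(x)=\pi$.

(iii) A layer with $2^\ell\ge s$ holds at most $bn^22^{(\gamma-2)\ell}\le bn^2s^{\gamma-2}$ bits in total.

Now let $2^\ell<s$. An outgoing unit of level $\ell$ is read by a unit of level at most $\ell+1$, which belongs to another block. Its cell is therefore within distance $2r2^\ell$ of the complement of its own block. Each block has at most $8rs2^{-\ell}$ such cells. Since $\gamma\ge1$, the outgoing units of this layer hold at most
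$$(n/s)^2\cdot8rs2^{-\ell}\cdot b2^{\gamma\ell}\le8rb\,n^2s^{\gamma-2}$$
bits. Sum over the $D$ layers. ∎

Call a function *$s$-local* if it has the form $\sum_QF_Q(X_Q,I_Q)$, and *positive $s$-local* if all $F_Q\ge0$. By (i), both properties persist when $s$ increases, and $S_w$ is $s$-local for every $s$.

### 6.3 Adding a feature at one scale

In this section, $P$ is either $0$ or $P_W$ with $W\le s$. Let $\mathcal G$ be the $\sigma$-field generated by $\Pi_s$ and $PX$, and let $f$ lie in the range of $P$.

Under $\mathbb P^f$, given $PX$, the image $X$ is distributed as $PX+(I-P)(Y+Z')$ with an independent standard Gaussian image $Z'$. This law has independent blocks and does not depend on $f$. By Lemma 6.1(ii), conditioning further on $\Pi_s$ restricts each block to $A_Q$. This gives the following fact.

> **(F)** Given $\mathcal G$, the blocks $X_Q$ are independent. The conditional law of $X_Q$ depends only on $I_Q$ and $(PX)_Q$, and is the same for every $f$ in the range of $P$, including $f=0$.

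We write $\mathbb E[\,\cdot\mid\mathcal G]$ for this common conditional expectation. By (F), it preserves positive $s$-local functions. Also by (F), the conditional variance of an $s$-local function is positive $s$-local.

Let $d$ be an image with $Pd=0$, and suppose
$$\max_Q\|d_Q\|\le a\le\tau\le\tfrac12 .$$
Since $\langle d_Q,f\rangle=0$, the density of $\mathbb P^{f+d}$ with respect to $\mathbb P^f$ is $\prod_Q\Lambda_Q$, where
$$\Lambda_Q=\exp\big(\langle d_Q,X-Y\rangle-\|d_Q\|^2/2\big).$$
Clip $\Lambda_Q-1$ to $[-\tau/2,\tau/2]$, subtract the mean under $\mathbb P^f$, and call the result $u_Q$. This function does not depend on $f$. It is centered, bounded by $\tau$ and independent of $PX$, and it is a $\frac54$-Lipschitz function of $\langle d_Q,X\rangle$. Define
$$\xi_Q=\mathbb E[u_Q\mid\mathcal G],\qquad\Xi=\sum_Q\xi_Q^2,\qquad\widetilde{\mathbb P}=\prod_Q(1+u_Q)\cdot\mathbb P^f .$$
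The function $\Xi$ is positive $s$-local. Under the probability measure $\widetilde{\mathbb P}$, the blocks are again independent given $\mathcal G$. Their conditional densities relative to the laws in (F) are
$$\frac{1+u_Q}{1+\xi_Q}\le\frac{1+\tau}{1-\tau}\le1+4\tau\le3. \tag{1}$$

**Lemma 6.2.** *Let $d=d(w)$ satisfy the conditions above for every $w$, and suppose $\mathbb E_\nu\langle z,d\rangle^2\le K\|z\|^2$ for all $z$. Then*
$$\mathbb E_\nu\mathbb E^0\,\Xi\le3KB(s).$$

*Proof.* Fix a block $Q$ and values of $PX$ and $\Pi_s$. Let $p_Q$ be the probability of $A_Q$ given $PX$, which is almost surely positive. For a function $\chi(w)$ with $\mathbb E_\nu\chi^2=1$, put $F=\mathbb E_\nu[\chi u_Q]$. By Cauchy–Schwarz,
$$|F(x)-F(x')|\le\tfrac54\big(\mathbb E_\nu\langle d,(x-x')_Q\rangle^2\big)^{1/2}\le L\|x-x'\|,\qquad L=\tfrac54\sqrt K .$$
Given $PX$, the variable $F$ is centered. Jensen's inequality and Gaussian concentration give
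$$\exp\big(t\,\mathbb E[F\mid\mathcal G]\big)\le e^{t^2L^2/2}/p_Q .$$
Optimizing over $t$ yields $\mathbb E_\nu[\chi\xi_Q]\le L\sqrt{2\log(1/p_Q)}$. Taking the supremum over $\chi$, we obtain
$$\mathbb E_\nu\xi_Q^2\le2L^2\log(1/p_Q).$$

The product $\prod_Qp_Q$ is the conditional probability of the observed value of $\Pi_s$ given $PX$. Hence $\mathbb E^0\sum_Q\log(1/p_Q)$ is the conditional entropy of $\Pi_s$, which is at most $B(s)\log2$. Finally, $\frac{25}{8}\log2<3$. ∎

**Lemma 6.3.** *Every function $F$ of $X$ with values in $[0,1]$ satisfies*
$$\mathbb E^{f+d}F\le\mathbb E^f\,\widetilde{\mathbb E}[F\mid\mathcal G]+\zeta,$$
*where*
$$\zeta=C\tau^{-1}\|d\|^2e^{-\tau^2/(200a^2)}+3\big(\mathbb E^f[1\wedge\Xi]\big)^{1/2}. \tag{2}$$

*Proof.* We show that the first term of (2) bounds the total variation distance between $\mathbb P^{f+d}$ and $\widetilde{\mathbb P}$, and that the second bounds the distance between $\widetilde{\mathbb P}$ and $\mathbb P^f$ on $\mathcal G$.

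Both $\mathbb P^{f+d}$ and $\widetilde{\mathbb P}$ are products over blocks. Since $\Lambda_Q-1$ is centered, their distance is at most
$$\frac12\sum_Q\mathbb E^f|\Lambda_Q-1-u_Q|\le\sum_Q\mathbb E^f\big(|\Lambda_Q-1|-\tau/2\big)_+ .$$
If $|\Lambda_Q-1|>\tau/2$, then
$$|\langle d_Q,Z\rangle|>\log(1+\tau/2)-a^2/2\ge\tau/7 .$$
This event has probability at most $2e^{-\tau^2/(98a^2)}$. With $y=\|d_Q\|^2$ we also have
$$\mathbb E^f(\Lambda_Q-1)^4=e^{6y}-4e^{3y}+6e^y-3\le Cy^2 .$$
On the event, $|\Lambda_Q-1|\le2\tau^{-1}(\Lambda_Q-1)^2$. By Cauchy–Schwarz, the term for $Q$ is at most $C\tau^{-1}\|d_Q\|^2e^{-\tau^2/(200a^2)}$. Summing over $Q$ gives the first bound.

For the second bound, put $x_\pm=\prod_Q(1\pm\xi_Q)^{1/2}$ and $\delta=\mathbb E^f[1\wedge\Xi]$. By (F),
$$x_\pm^2=\mathbb E\Big[\prod_Q(1\pm u_Q)\,\Big|\,\mathcal G\Big].$$
Thus $\mathbb E^fx_\pm^2=1$, and $x_+^2$ is the density of $\widetilde{\mathbb P}$ on $\mathcal G$. Moreover $1-(1\wedge\Xi)\le x_+x_-\le1$, so $\mathbb E^f(x_+-x_-)^2\le2\delta$. The distance on $\mathcal G$ therefore equals
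$$\mathbb E^f(1-x_+^2)_+\le\mathbb E^f(1-x_+x_-)+\mathbb E^f\big[x_+|x_--x_+|\big]\le\delta+\sqrt{2\delta}\le3\sqrt\delta .\qquad∎$$

The next proposition accounts for the information that reaches the output without leaving its block. Part (ii) is a conditional form of the Cramér–Rao argument.

**Proposition 6.4.** *(i) If $F$ is positive $s$-local, then*
$$\mathbb E^{f+d}[1\wedge F]\le\mathbb E^f\big[1\wedge(1+4\tau)\mathbb E[F\mid\mathcal G]\big]+\zeta .$$

*(ii) Let $S=\sum_QS_Q$ be $s$-local with $\mathbb E^0S_Q^2<\infty$, and put $V=\operatorname{Var}(S\mid\mathcal G)$. For $\lambda\ge1$ and $\mu\ge\max\{1,\|d\|\}$,*
$$\mathbb E^{f+d}\varphi\Big(\frac S\lambda\Big)\le\mathbb E^f\Big[1\wedge\Big(\frac{\mu^2}{\lambda^2}+\frac3\lambda\Big)V\Big]+2\Big(\mathbb E^f\varphi\Big(\frac S\lambda\Big)\Big)^{1/2}+\frac3\lambda+C\tau+\zeta .$$

*Proof.* (i) Apply Lemma 6.3, then Jensen's inequality for $1\wedge x$, and then (1) to each term of $F$.

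(ii) Write $m=\mathbb E[S\mid\mathcal G]$ and $\widetilde{\mathbb E}[S\mid\mathcal G]=m+\Delta$. By conditional independence and (1), the conditional variance of $S$ under $\widetilde{\mathbb P}$ is at most $3V$. Furthermore,
$$\Delta=\sum_Q\frac{\operatorname{Cov}(S_Q,u_Q\mid\mathcal G)}{1+\xi_Q}.$$
By Cauchy–Schwarz,
$$\Delta^2\le V\,\mathbb E[U\mid\mathcal G],\qquad U=(1-\tau)^{-2}\sum_Qu_Q^2 .$$

Clipping does not increase variance, so
$$\sum_Q\mathbb E^fu_Q^2\le\sum_Q\big(e^{\|d_Q\|^2}-1\big)\le(1+a^2)\mu^2 .$$
The $u_Q$ are independent under $\mathbb P^f$ and bounded by $\tau$, so $\sum_Qu_Q^2$ has variance at most $2\tau^2\mu^2$. It follows that $\mathbb E^f(U/\mu^2-1)_+\le C\tau$. Put $\eta=(\mathbb E[U\mid\mathcal G]/\mu^2-1)_+$. By Jensen's inequality,
$$\mathbb E^f\eta\le C\tau .$$
Since $1\wedge x(1+\eta)\le x+\eta$ for $x\ge0$, we also have $\varphi(\Delta/\lambda)\le\mu^2V/\lambda^2+\eta$.

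The function $\varphi$ is $2$-Lipschitz and takes values in $[0,1]$. Hence
$$\widetilde{\mathbb E}[\varphi(S/\lambda)\mid\mathcal G]\le\varphi(\Delta/\lambda)+2\big(1\wedge|m|/\lambda\big)+2\sqrt{3V}/\lambda .$$
In addition,
$$1\wedge|m|/\lambda\le\mathbb E\big[1\wedge|S|/\lambda\,\big|\,\mathcal G\big]+\sqrt V/\lambda .$$
Use $(2\sqrt3+2)\sqrt V\le3(V+1)$ and the fact that $\varphi\le1$. This gives
$$\widetilde{\mathbb E}[\varphi(S/\lambda)\mid\mathcal G]\le\Big[1\wedge\Big(\frac{\mu^2}{\lambda^2}+\frac3\lambda\Big)V\Big]+\eta+\frac3\lambda+2\,\mathbb E\big[\varphi(S/\lambda)^{1/2}\,\big|\,\mathcal G\big].$$
Lemma 6.3 and Jensen's inequality complete the proof. ∎

### 6.4 Proof of Theorem 3.2

Let $s_*=(\mathcal CN^\kappa)^{1/(\kappa+2-\gamma)}$. Then
$$(s_*/N)^\kappa=\mathcal Cs_*^{\gamma-2}=\lambda_*^{-2},$$
so $1\le s_*\le N$. Choose a dyadic $s\in(s_*/2,s_*]$. We apply Section 6.3 with
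$$P=0,\quad f=0,\quad d=\lambda w,\quad a=\sqrt M\,\lambda/\lambda_*,\quad\tau=30a\sqrt{\log\lambda_*}.$$
Assumption 3.1 gives $\|d_Q\|\le a$. If $\tau>1/2$, the theorem is trivial because its left side is at most $1$. So assume $\tau\le1/2$.

Lemma 6.2 with $K=M\lambda^2/n^2$ gives
$$\mathbb E_\nu\mathbb E^0\Xi\le24M\lambda^2\mathcal Cs^{\gamma-2}\le48a^2 .$$
The first term of (2) is at most $C\lambda\lambda_*^{-7/2}\le Ca$. Hence $\mathbb E_\nu\zeta\le Ca$.

If $v(w)>1$, then $(G-v)_+=0$. Otherwise, apply Proposition 6.4(ii) with $S=S_w$ and $\mu=\lambda$. Since $\mathbb E^0V\le v(w)\le1$ and $\mathbb E^0\varphi(S/\lambda)\le\lambda^{-2}$, we obtain
$$G(w,\lambda)\le v(w)+8/\lambda+C\tau+\zeta .$$
Averaging over $w$ proves the theorem. ∎

**Verification of Assumption 3.1.** Textures form an orthonormal basis with $w(p)^2\le2/n^2$, which gives both conditions.

For shearlets, $\sum_{y\in\mathbb Z_n}\psi(y-t)^2=1$ for every real $t$. Each of the $N$ nonzero columns of a feature thus has energy $1/N$, so $\|w_Q\|^2\le s/N$.

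Let $\hat z(x,k)=n^{-1/2}\sum_yz(x,y)e^{2\pi iky/n}$. Parseval's identity in $y_0$ gives
$$\sum_{j,y_0}\langle z,w_{i,j,y_0}\rangle^2=\frac2N\sum_{n/4\le|k|<n/2}\ \sum_{j}\Big|\sum_{x=iN}^{(i+1)N-1}\hat z(x,k)\,e^{-2\pi\mathrm i\,kjx/(nN)}\Big|^2 .$$
For fixed $k$, the points $kj/(nN)$ are $1/(4N)$-separated modulo $1$. By the large sieve, the right side is at most $10$ times the energy of $z$ in the $i$-th strip. Sum over $i$ and divide by the number $n^2$ of features.

### 6.5 Proof of Theorem 3.3

We begin with two geometric estimates.

**Lemma 6.5.** *For the dictionary of lines:*

*(i) $\|(P_Ww)_Q\|^2\le8s/(nW)$ for every cell $Q$ of side $s\ge W$;*

*(ii) $\mathbb E_\nu\langle z,w\rangle^2\le CW\|z\|^2/n^2$ whenever $P_Wz=0$.*

*Proof.* A line in the dictionary has length between $\sqrt3\,n/2$ and $\sqrt2\,n$ in the image, and meets at most $3n$ pixels. Cauchy–Schwarz and $h_L\le\sqrt2$ give
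$$n/4\le\|h_L\|^2\le2n. \tag{3}$$
We have $0\le P_Wh_L\le\sqrt2/W$, and the sum of $P_Wh_L$ over $Q$ is at most $\sqrt2\,s$. With (3), this proves (i).

For (ii), regard $z$ as a piecewise constant function on $\mathbb R^2$, so that $\langle z,h_L\rangle=\int_Lz$. The measure $\nu$ has density at most $2/(\pi n)$ in angle and offset. The Fourier slice theorem and Cauchy–Schwarz give
$$\mathbb E_\nu\langle z,h_L\rangle^2\le\frac Cn\int\frac{|\hat z(\omega)|^2}{|\omega|}\,d\omega\le\frac Cn\|z\|\,\|z\|_{\dot H^{-1}} .$$
The function $z$ has mean zero on each cell of side $W$. The Poincaré inequality on these cells gives $|\int zg|\le CW\|z\|\,\|\nabla g\|_{L^2}$ for all test functions $g$. Hence $\|z\|_{\dot H^{-1}}\le CW\|z\|$, and (3) finishes the proof. ∎

We now add the line to the scene from coarse to fine, in a bounded number of steps. All $o(1)$ terms below are uniform in $\Phi$ and $Y$.

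**Step 1: scales.** Let $R$ be the largest power of two not exceeding $n^\varepsilon$. Put $W_i=R^i$, and let $T$ be the least integer with $W_T\ge\lambda^2R$. The hypothesis gives $\lambda^2R^2\le\sqrt n$, so $T$ is bounded in terms of $\varepsilon$.

For $0\le i<T$, let $s_i$ be the largest power of two not exceeding $nW_i/(\lambda^2R)$, and put $s_T=n$. The $s_i$ are nondecreasing. For large $n$, they satisfy $W_{i+1}\le s_i\le n$ when $i<T$. Define
$$f_i=\lambda P_{W_i}w,\qquad d_i=f_i-f_{i+1},$$
so that $f_0=\lambda w$.

For each $i<T$, apply Section 6.3 with
$$s=s_i,\quad P=P_{W_{i+1}},\quad f=f_{i+1},\quad d=d_i,\quad a=\sqrt{8/R},\quad\tau=R^{-1/4}.$$
This is allowed for large $n$, because $Pd_i=0$ and $\|(d_i)_Q\|\le\|(f_i)_Q\|\le a$ by Lemma 6.5(i). Denote the resulting objects by $\mathcal G_i,\Xi_i,\zeta_i$. The first term of (2) is $o(1)$.

Lemma 6.5(i) also gives $\|f_T\|^2\le8/R$. The total variation distance between $\mathbb P^{f_T}$ and $\mathbb P^0$ is therefore at most $\zeta_T:=\sqrt{2/R}$.

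**Step 2: information in the absence of the line.** We have $\langle z,d_i\rangle=\lambda\langle(P_{W_i}-P_{W_{i+1}})z,w\rangle$. By Lemma 6.5(ii), Lemma 6.2 applies with $K=C\lambda^2W_{i+1}/n^2$. Since $W_{i+1}\le2\lambda^2R^2s_i/n$ and $s_i^{\gamma-1}\le n^{\gamma-1}$,
$$\mathbb E_\nu\mathbb E^0\Xi_i\le C\lambda^2W_{i+1}\mathcal Cs_i^{\gamma-2}\le C\lambda^4R^2\mathcal Cn^{\gamma-2}\le Cn^{-2\varepsilon}. \tag{4}$$

**Step 3: transfer to the coarse line.** Step $i$ takes place under $\mathbb P^{f_{i+1}}$, whereas (4) holds under $\mathbb P^0$. We must rule out that the network uses the coarse line to choose its messages.

We claim that, for $0\le i\le T$ and every positive $s_i$-local $F$,
$$\mathbb E^{f_i}[1\wedge F]\le(1+4\tau)^{T-i}\,\mathbb E^0F+\sum_{j=i}^T\zeta_j. \tag{5}$$
For $i=T$, this follows from the definition of $\zeta_T$. For $i<T$, put $F'=(1+4\tau)\mathbb E[F\mid\mathcal G_i]$. By (F), this function is positive $s_i$-local, hence positive $s_{i+1}$-local, and $\mathbb E^0F'=(1+4\tau)\mathbb E^0F$. Proposition 6.4(i), followed by (5) for $i+1$ and $F'$, proves (5) for $i$.

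Note that $(1+4\tau)^T=1+o(1)$. Apply (5) with index $i+1$ to $F=\Xi_i$, and insert the result in (2). For large $n$,
$$\zeta_i\le o(1)+3\Big(2\,\mathbb E^0\Xi_i+\sum_{j>i}\zeta_j\Big)^{1/2}.$$
By (4), Jensen's inequality and downward induction on $i$, the sum $\bar\zeta=\sum_{j=0}^T\zeta_j$ satisfies $\mathbb E_\nu\bar\zeta=o(1)$.

**Step 4: the output.** It suffices to consider the set $\mathcal W$ of features with $v(w)\le1$. Put $G_i=\mathbb E^{f_i}\varphi(S_w/\lambda)$. Then $G_0=G(w,\lambda)$, and $G_T\le\lambda^{-2}+\bar\zeta$ on $\mathcal W$.

Set $\mu_0=\lambda$, and $\mu_i^2=\max\{1,8\lambda^2/R\}$ for $i\ge1$. By Lemma 6.5(i), $\mu_i\ge\|d_i\|$. The function $V_i=\operatorname{Var}(S_w\mid\mathcal G_i)$ is positive $s_i$-local, and $\mathbb E^0V_i\le v(w)$. Proposition 6.4(ii) and (5) give
$$G_i\le(1+4\tau)^T\Big(\frac{\mu_i^2}{\lambda^2}+\frac3\lambda\Big)v(w)+2\sqrt{G_{i+1}}+\frac3\lambda+C\tau+\bar\zeta .$$
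For $i\ge1$ we have $\mu_i/\lambda\to0$, so downward induction gives $\mathbb E_\nu[\mathbf 1_{\mathcal W}G_1]=o(1)$. For $i=0$, the inequality on $\mathcal W$ reads
$$G_0\le v(w)+2\sqrt{G_1}+\bar\zeta+o(1).$$
Averaging over $w$ proves the theorem. ∎

For the detection statement, apply (5) with $i=0$ to the indicator of a decision read at one output pixel. Its average power exceeds its false alarm probability by at most $o(1)$.

### 6.6 Proof of Theorem 3.4

**A gated skip connection.** The first layer stores each entry of $z=X-Y$ with $O(\log n)$ bits. If $|z(p)|>n$, it stores zero and raises a flag. Flags are passed up the encoder with one extra bit per unit.

Below we construct a set $\mathcal F$ of at most $Cn^4$ unit vectors with two properties:

1. Every feature $w$ has $\langle g,w\rangle\ge\delta:=cN^{-\beta}/\sqrt{\log n}$ for some $g\in\mathcal F$.
2. If no pixel is flagged, an encoder with $O(\log n)$ layers, $r=1$ and $b=O(\log^3n)$ can evaluate each $\langle g,z\rangle$, at some unit, with error at most $1$.

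A unit raises a flag if one of the values it evaluates exceeds $t=10\sqrt{\log n}$ in modulus. The output is $X$ if a flag reaches the coarsest unit, and $Y$ otherwise.

Under the scene $Y$, a union bound shows that a flag has probability at most $n^{-10}$. By Cauchy–Schwarz,
$$\mathbb E_Y\|\Phi(X)-Y\|^2\le(\mathbb E\|Z\|^4)^{1/2}n^{-5}\le1/n .$$
Under $Y+\lambda w$, the error $|S_w-\lambda|$ equals $|\langle Z,w\rangle|$ if there is a flag, and $|\lambda|$ otherwise. The second case requires
$$|\lambda\langle g,w\rangle+\langle g,Z\rangle|\le t+1$$
for the vector $g$ in property 1. If $|\lambda|\delta\ge2(t+1)$, this has probability at most $2e^{-\lambda^2\delta^2/8}$. Hence $\mathrm H\le1+Ct/\delta\le CN^\beta\log n$.

It remains to construct $\mathcal F$. All stored numbers will be at most $n^3$ in modulus, and will be computed by sums and orthogonal projections. Thus $O(\log n)$ bits per number make the total rounding error at most $1/2$.

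**Lines.** A cell of level $\ell$ stores the sums of $z$ over its subcells of side $2^{\lceil(1-\gamma/2)\ell\rceil}$. There are at most $2^{\gamma\ell}$ such sums, and they can be computed from those of the four children. The coarsest unit then knows the sums over all cells of a side $W\le2n^{1-\gamma/2}$.

For a line $L$, let $g$ be the normalized indicator of the union of these cells whose closures meet $L$. This union has at most $CnW$ pixels. By (3),
$$\langle g,w_L\rangle\ge c/\sqrt W\ge cn^{-(2-\gamma)/4}.$$
The union is determined by the position of $L$ relative to at most $(n+1)^2$ cell corners. There are $O(n^4)$ such positions, as required.

**Textures and shearlets.** Here each block monitors only a fraction of the dictionary. Let $s$ be the largest power of two with
$$s^{\kappa+2-\gamma}\le c_1N^\kappa/\log n,$$
where $c_1$ is a small constant, and put $q=\lceil s^{2-\gamma}\rceil$. Split $[0,1)$ into $q$ equal intervals. Divide the textures into $q$ classes according to $k_1/n$, and the shearlets according to the slope $j/N$.

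Call a block $Q$ of side $s$ *heavy* for $w$ if $\|w_Q\|^2\ge c(s/N)^\kappa$. Every feature has at least $(N/s)^\kappa/3$ heavy blocks:

- For a texture, the block energies have mean $s^2/n^2$ and are at most twice this mean. At least a third of them are therefore at least half the mean.
- For a shearlet, $\psi\ge c$ on $[-1/2,1/2]$. In each column, the pixel nearest to the central line thus has energy at least $c/N$. In each of the $N/s$ dyadic groups of $s$ columns, these pixels lie in at most two blocks, and one of those is heavy.

For small $c_1$, every feature has at least $3q\log n$ heavy blocks. Assign a class to each block independently and uniformly at random. A given feature has no heavy block of its own class with probability at most $n^{-3}$. There are $n^2$ features, so some assignment provides such a block $Q(w)$ for every $w$. Fix this assignment, and let
$$\mathcal F=\big\{w_{Q(w)}/\|w_{Q(w)}\|\big\}_w .$$
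Property 1 holds because $\|w_{Q(w)}\|\ge c(s/N)^{\kappa/2}\ge cN^{-\beta}/\sqrt{\log n}$.

For property 2, fix a block and its class. On this block, each feature of the class is a combination of plane waves $e^{i\omega\cdot p}$ whose coefficients have absolute sum at most $1$. The frequencies lie within distance $C/q$ of two segments of bounded length, which depend only on the class. For $2^\ell\le s$, this set of frequencies is covered by
$$C2^\ell(1+2^\ell/q)\le C2^{\gamma\ell}$$
discs of radius $2^{-\ell}$.

Let $\Gamma$ be a cell of level $\ell$ in the block, with corner $p_0$. If $\omega$ lies in the disc with center $\omega_0$, then $|(\omega-\omega_0)\cdot(p-p_0)|\le\sqrt2$ on $\Gamma$. By Taylor expansion, $e^{i\omega\cdot p}$ is within $n^{-20}$ on $\Gamma$ of $e^{i\omega_0\cdot p}$ times a polynomial of degree $O(\log n)$. Taking real and imaginary parts, we obtain a space $E_\Gamma$ of images on $\Gamma$ with
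$$\dim E_\Gamma\le C2^{\gamma\ell}\log^2n\qquad\text{and}\qquad\operatorname{dist}(w_\Gamma,E_\Gamma)\le n^{-10}$$
for every $w$ in the class.

The unit at $\Gamma$ concatenates the images represented by its four children and projects the result onto $E_\Gamma$. It stores the coordinates in an orthonormal basis, which takes $O(2^{\gamma\ell}\log^3n)$ bits. Projections do not increase norms, and $\|z\|\le n^2$. Each projection therefore changes the inner product with a feature of the class by at most $n^{-8}$. There are at most $n^2$ projections, so the unit of the block $Q(w)$ determines $\langle w_{Q(w)},z\rangle$ up to $n^{-6}$, apart from rounding. Since $\|w_{Q(w)}\|\ge c/n$, property 2 follows. ∎

### 6.7 Proof of Corollary 3.5

For textures and shearlets, $\lambda_*=N^{\beta-o(1)}$, so Theorem 3.2 applies to $|\lambda|=N^{\beta-\varepsilon}$ with error $o(1)$. For lines, Theorem 3.3 applies with $\varepsilon/2$. In all three cases,
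$$\mathbb E_\nu G(w,\lambda)\le\rho_0^2+o(1).$$
Markov's inequality for $\varphi(S_w/\lambda)$ gives (a).

Next, $|S_w-\lambda|\ge|\lambda|\big(1-\varphi(S_w/\lambda)^{1/2}\big)$. By Jensen's inequality,
$$\mathrm H(\Phi,Y)\ge\big(1-\rho_0-o(1)\big)N^{\beta-\varepsilon}.$$
Since $\varepsilon$ is arbitrary, this gives the lower bound in (b). The network of Theorem 3.4 has $\rho^2\le1/n$ and belongs to $\mathcal U(\gamma,\mathcal C)$ for large $n$, which gives the upper bound. ∎
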